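# Linearizations of combinatorial minimum weight product problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimizing the product $(a^{\mathrm T}x)(b^{\mathrm T}x)$ of two non-negative edge weights over the spanning trees, $s$–$t$ paths or perfect matchings of an $n$-vertex graph admits a fully polynomial time approximation scheme. We ask how well these problems are approximated by a linear relaxation in which variables $X_{ef}$ replace the products $x_ex_f$, auxiliary variables are allowed, and the constraints do not depend on the weights. The three problems behave differently. For spanning trees, polynomially many inequalities give gap $O(\log n)$. For directed paths, $n^{\Theta(\log n)}$ inequalities are sufficient and in the worst case necessary for every gap between a constant multiple of $\log n$ and $n^c$, where $c>0$ is a constant. For bipartite perfect matchings, a gap below $n^c$ requires $2^{n^c}$ inequalities. The lower bounds are unconditional. For trees and paths, every fixed gap $1+\varepsilon$ is attained at quasi-polynomial size.

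**Keywords** Quadratic programming · Extended formulation · Integrality gap · Shortest path · Matching

**Mathematics Subject Classification** 90C20 · 90C27 · 68Q17

## 1 Introduction

A quadratic objective on a set $D\subseteq\{0,1\}^E$ is commonly handled by substituting new variables $X_{ef}$ for the products $x_ex_f$ and relaxing the result to a linear program. For general objectives such programs cannot have polynomial size [6], even if only approximate answers are required [2]. Here we consider the minimum weight product problems

$$z^*=\min\{(a^{\mathrm T}x)(b^{\mathrm T}x)\mid x\in D\},\qquad a,b\in\mathbb R^E_+, \tag{1.1}$$

of Kern and Woeginger [13]. They gave a fully polynomial time approximation scheme (FPTAS) whenever linear objectives can be optimized over $D$ efficiently (see also [10, 16]). Their examples are spanning trees, $s$–$t$ paths and perfect matchings. We ask whether the substitution approach can come close to what the FPTAS achieves. This question does not appear to have been studied.

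More precisely, a *linearization* of $D$ is a polyhedron $Q\subseteq\mathbb R^{E\times E}$ that contains $xx^{\mathrm T}$ for all $x\in D$. Its *size* is the least number of inequalities in a linear system, possibly with auxiliary variables and equations, whose solution set projects onto $Q$. Its *gap* is the least $\rho\in[1,\infty]$ such that

$$a^{\mathrm T}Xb\ \ge\ z^*/\rho\qquad\text{for all }X\in Q\text{ and all }a,b\in\mathbb R_+^E. \tag{1.2}$$

Thus $Q$ may depend on the graph in any way, but not on the weights. We count inequalities only, and disregard the time needed to write them down. For simple graphs with $n$ vertices, $n$ large, and an absolute constant $c>0$, we prove the following.

- *Spanning trees* have linearizations of polynomial size and gap $O(\log n)$.
- *Directed $s$–$t$ paths* have linearizations of size $n^{O(\log n)}$ and gap $O(\log n)$. For some acyclic digraphs, every linearization of size below $n^{c\log n}$ has gap above $n^c$.
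- For the *perfect matchings* of $K_{n,n}$, every linearization of size below $2^{n^c}$ has gap above $n^c$.

For trees and paths we also obtain gap $1+\varepsilon$ with size $n^{O(\varepsilon^{-2}\log^3(n/\varepsilon))}$. Recall that for linear objectives all three problems have exact formulations of polynomial size.

Sect. 2 contains the upper bounds. In Sect. 3 we introduce the weights behind the lower bounds, which are proved in Sects. 4 and 5.

**Remark** The lower bounds of [2, 6] come from the products $(a^{\mathrm T}x-1)^2$, whose factors change sign, and do not apply to (1.1). Those of Kothari, Meka and Raghavendra [14] concern constraint satisfaction problems that are NP-hard to approximate. Closer to our setting, maximum weight matching in non-bipartite graphs is efficiently solvable but has no small exact formulation [18] and no fully polynomial relaxation scheme [3]. There, however, every fixed accuracy is attainable at polynomial size. Quasi-polynomial approximate formulations are known for minimum knapsack [1] and for Gomory closures of packing problems [5]. Like [1], our upper bounds use the connection between formulations and Karchmer–Wigderson games [12], which goes back to [7, 11].

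## 2 The linear programs

We assume $D\neq\emptyset$ and $|E|\ge2$, and regard $\alpha=a^{\mathrm T}x$ and $\beta=b^{\mathrm T}x$ as functions on $D$. We use the following form of Yannakakis' factorization theorem [2, 19].

**Lemma 2.1** *(i) If $D$ has a linearization of size $r$ and gap $\rho$, then there are $r+1$ non-negative functions on $D$ whose conic hull contains $\alpha\beta-z$ for all $a,b\ge0$ and $z\le z^*/\rho$.*

*(ii) If the conic hull of $r$ non-negative functions on $D$ contains $\alpha\beta-z^*/\rho$ for all $a,b\ge 0$, then $D$ has a linearization of size at most $r$ and gap at most $\rho$.*

*Proof* (i) Extend each $xx^{\mathrm T}$ to a solution of the describing system. Take the slacks of the $r$ inequalities at this solution, together with the constant $1$, and apply Farkas' lemma to (1.2).

(ii) Let $u(x)\in\mathbb R^r_+$ list the given functions. Let $Q$ consist of all $X$ such that, for some $v\ge0$, the point $(X,v)$ lies in the affine hull of the points $(xx^{\mathrm T},u(x))$, $x\in D$. An identity $a^{\mathrm T}Xb-z^*/\rho=\lambda^{\mathrm T}v$ with $\lambda\ge0$ extends from these points to their affine hull. □

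Let $U$ be a finite set of non-negative functions on $D$, always understood to include the coordinates $x_e$. We write $f\preceq_k g$ if $g-f$ is a non-negative combination of products of at most $k$ members of $U$, the empty product being $1$. Note that $f\preceq_k g$ and $0\preceq_l h$ imply $fh\preceq_{k+l}gh$. By Lemma 2.1, gap $\rho$ is attained with size $(|U|+1)^k$ if $z^*/\rho\preceq_k\alpha\beta$ for all $a,b\ge0$.

We say that $U$ *splits* $D$ if for every $w\in\mathbb R^E_+$ with $w^{\mathrm T}x\ge1$ on $D$ there are functions $p_e$ on $D$ such that

$$\sum_{e\in E}p_e=1\qquad\text{and}\qquad \pm p_e\preceq_1 w_ex_e\quad(e\in E). \tag{2.1}$$

It splits $D$ *positively* if we can also achieve $0\preceq_1p_e$.

**Lemma 2.2** *The spanning trees of a graph are split by $n^{O(1)}$ functions. The spanning trees of a graph and the $s$–$t$ paths of a digraph are split positively by $n^{O(\log n)}$ functions.*

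*Proof* If a path starts in a vertex set $S$ and ends outside $S$, bisection finds an edge of the path that leaves $S$ (cf. [12]). The *record* of this search consists of the length of the path, the $O(\log n)$ inspected positions, including both ends, and the vertices found there. For fixed $S$, every such path fits exactly one of the records that can arise with $S$, and this record determines the edge. Over all $S$ there are only $n^{O(\log n)}$ records.

*Paths.* Let $U$ contain the indicators of the events "$x$ contains $e$ and fits a given record". Let $\pi(v)$ be the minimum of $1$ and the $w$-distance from $s$ to $v$. For $0<\theta\le1$, let $q_{\theta,e}$ indicate that bisection with $S=\{v\mid\pi(v)<\theta\}$ returns $e$. Then $\sum_eq_{\theta,e}=1$ and $0\preceq_1q_{\theta,e}\preceq_1x_e$. For $e=(u,v)$ we have $q_{\theta,e}=0$ unless $\pi(u)<\theta\le\pi(v)$, and this interval has length at most $w_e$. So $p_e=\int_0^1q_{\theta,e}\,d\theta$ is as required.

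*Trees.* As in Martin's formulation [15], we use orientations of the tree. Fix a root and orient every tree towards it. For $\theta>0$, consider the components of $(V,\{e\mid w_e<\theta\})$ that do not contain the root, and let $\kappa(\theta)$ be their number. By Kruskal's algorithm,

$$W:=\int_0^\infty\kappa(\theta)\,d\theta=\min_{x\in D}w^{\mathrm T}x\ge1.$$

Fix a representative in each such component $S$, and let $x_S$ be the path in $x$ from this representative to the root. Put

$$q_{\theta,e}=\#\{S\mid x_S\text{ leaves }S\text{ through }e\}-\#\{S\mid x_S\text{ enters }S\text{ through }e\}.$$

Then $\sum_eq_{\theta,e}=\kappa(\theta)$, and $q_{\theta,e}=0$ for $\theta>w_e$. Only the component of the tail of $e$ can contribute to the first count, and only that of the head to the second. Hence $|q_{\theta,e}|\le x_e$. For $x_e=1$, the value of $q_{\theta,e}$ is determined by the orientation of $e$ and by which of at most two given vertices are separated from the root by $e$. Taking for $U$ the $n^{O(1)}$ indicators of such events, we get $\pm q_{\theta,e}\preceq_1x_e$. Thus $p_e=W^{-1}\int_0^\infty q_{\theta,e}\,d\theta$ satisfies (2.1).

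For a positive splitting, let $q_{\theta,e}$ instead count the components $S$ for which bisection of $x_S$ returns $e$. Only the component of the tail can contribute. So $0\le q_{\theta,e}\le x_e$, and the value is determined by the orientation of $e$ and at most one record of a path from a given vertex to the root. Take the indicators of these events for $U$ and define $p_e$ as before. □

Now suppose that $U$ splits $D$, and fix $a,b\ge0$. If $z^*=0$, there is nothing to prove, since $0\preceq_2\alpha\beta$. Otherwise we scale so that $z^*=1/4$. Then $\lambda\alpha+\beta/\lambda\ge1$ on $D$ for all $\lambda>0$. These are the tangent inequalities on which the FPTAS of [13] is based.

Let $0<\varepsilon\le1/2$. For $\sigma\ge0$ put $[\sigma]=0$ if $\sigma<\varepsilon/(2|E|)$, and $[\sigma]=\min\{\sigma,1\}$ otherwise. For $l\in\mathbb Z$ define

$$a^l_e=[(1+\varepsilon)^la_e],\quad b^l_e=[(1+\varepsilon)^{-l}b_e],\quad \alpha_l=(a^l)^{\mathrm T}x,\quad\beta_l=(b^l)^{\mathrm T}x.$$

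Then $\alpha_l+\beta_l\ge1-\varepsilon$ on $D$, because either $x$ uses a coefficient equal to $1$, or at most $\varepsilon$ has been lost in rounding. Apply (2.1) to $w=(a^l+b^l)/(1-\varepsilon)$, noting that $p_e=0$ if $w_e=0$, and set

$$y_l=\sum_{w_e>0}\frac{a^l_e}{a^l_e+b^l_e}\,p_e .$$

We make the same choice for all $l$ with the same pair $(a^l,b^l)$. Writing $\bar y=1-y$, we have

$$\pm(1-\varepsilon)y_l\preceq_1\alpha_l,\qquad \pm(1-\varepsilon)\bar y_l\preceq_1\beta_l. \tag{2.2}$$

Moreover, $y_l=0$ for all sufficiently small $l$ and $y_l=1$ for all sufficiently large $l$.

**Lemma 2.3** *If $U$ splits $D$, then $D$ has a linearization of size at most $(|U|+1)^2$ and gap $O(\log|E|)$.*

*Proof* Take $\varepsilon=1/2$. If $\pm f\preceq_1f'$ and $\pm g\preceq_1g'$, then $\pm fg\preceq_2f'g'$, since

$$2(f'g'-fg)=(f'-f)(g'+g)+(f'+f)(g'-g).$$

We telescope, apply (2.2), and use that $a^l$ increases and $b^l$ decreases with $l$:

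$$1=\sum_l(y_{l+1}\bar y_l-y_l\bar y_{l+1})\preceq_2 8\sum_l\alpha_{l+1}\beta_l=8\sum_{e,f}\Big(\sum_la_e^{l+1}b_f^l\Big)x_ex_f .$$

Let $P=a_eb_f>0$. Each term of the inner sum is at most $\min\{1,3P/2\}$. It vanishes unless $1/(6|E|a_e)\le(3/2)^l\le4|E|b_f$, which leaves $O(\log(2+|E|^2P))$ values of $l$. So the inner sum is $O(P\log|E|)$, and it is zero if $a_eb_f=0$. Hence $1\preceq_2O(\log|E|)\,\alpha\beta$. □

With a positive splitting, the sum over all $l$ can be replaced by a binary search.

**Lemma 2.4** *If $U$ splits $D$ positively and $0<\varepsilon\le1/2$, then $D$ has a linearization of size $(|U|+1)^{O(\varepsilon^{-2}\log^2(|E|/\varepsilon))}$ and gap at most $1+\varepsilon$.*

*Proof* It suffices to obtain gap $1+O(\varepsilon)$ for small $\varepsilon$. As $l$ increases, the pair $(a^l,b^l)$ changes only $K=O(|E|\varepsilon^{-1}\log(|E|/\varepsilon))$ times. Let $Y_0=0,Y_1,\dots,Y_K=1$ be the corresponding functions $y_l$. Omitting the index of $\preceq$ for the moment, we have $0\preceq Y_j\preceq1$, and (2.2) gives

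$$(1-\varepsilon)^2\,Y_{j+1}\bar Y_j\preceq(1+\varepsilon)\alpha\beta\qquad(0\le j<K). \tag{2.3}$$

Put $L=\lceil\log_2K\rceil$, $k=\lceil(L+1)/\varepsilon^2\rceil$, $\delta=1/(\varepsilon k)$ and $h=1/2-\varepsilon$. Let $\varphi:\mathbb R\to[0,1]$ be $0$ up to $1/2-\varepsilon$, be $1$ from $1/2+\varepsilon$ on, and be linear in between. Its Bernstein polynomial

$$g(y)=\sum_{i=0}^k\varphi(i/k)\binom ki y^i\bar y^{\,k-i}$$

satisfies $g(0)=0$ and $1-g(y)=g(\bar y)$. In the basis $\binom{k+1}iy^i\bar y^{\,k+1-i}$, and with $\sigma=i/(k+1)$, the polynomials $yg$ and $\bar yg$ have coefficients $\sigma\varphi((i-1)/k)$ and $(1-\sigma)\varphi(i/k)$. Both values of $\varphi$ are within $\delta/2$ of $\varphi(\sigma)$. So each coefficient of $(y-h)g$ is at least $(\sigma-h)\varphi(\sigma)-\delta\ge-\delta$. As the basis sums to $1$, the functions $g_j=g(Y_j)$ satisfy

$$0\preceq g_j\preceq1,\qquad hg_j-\delta\preceq Y_jg_j,\qquad h\bar g_j-\delta\preceq\bar Y_j\bar g_j. \tag{2.4}$$

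Take a binary search tree of depth at most $L$ with inner nodes $1,\dots,K-1$ and leaves $[j,j+1]$, $0\le j<K$. Give the left branch at node $i$ the weight $g_i$ and the right branch the weight $\bar g_i$. Let $P_j$ be the product of the weights on the way to the leaf $[j,j+1]$. Then $\sum_jP_j=1$. Since $g_K=\bar g_0=1$, we can write $P_j=P_j'g_{j+1}\bar g_j$, where $P'_j$ is the product of the other weights. Two applications of (2.4) yield

$$P_jY_{j+1}\bar Y_j\succeq h^2P_j-\delta P_j'g_{j+1}-\delta P'_j\bar g_j. \tag{2.5}$$

For $j\ge1$, the function $P'_jg_{j+1}$ is at most, in the sense of $\preceq$, the product of the weights on the way to the inner node $j$. On each level of the tree these products sum to at most $1$. Hence $\sum_jP'_jg_{j+1}\preceq L+1$, and likewise $\sum_jP_j'\bar g_j\preceq L+1$. Multiplying (2.3) by $P_j$, summing and using (2.5), we obtain

$$\frac{1+\varepsilon}{(1-\varepsilon)^2}\,\alpha\beta\succeq h^2-2\delta(L+1)\ge\frac14-3\varepsilon .$$

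All relations used hold with index $O(k(L+1))$. □

Combining the last three lemmas gives the upper bounds.

**Theorem 2.5** *Gap $O(\log n)$ is attained with size $n^{O(1)}$ for spanning trees and with size $n^{O(\log n)}$ for directed $s$–$t$ paths. For both, and for $0<\varepsilon\le1/2$, gap $1+\varepsilon$ is attained with size $n^{O(\varepsilon^{-2}\log^3(n/\varepsilon))}$.*

## 3 Hard weights

Consider a subgraph containing two disjoint edge sets, called *halves*. Let $D'\subseteq D$ be the set of solutions inside this subgraph, and assume that they all have the same number of edges. A *marking* selects some edges of the halves and gives each of them a type, $A$ or $B$, so that every $x\in D'$ has a marked edge in each half. Let $A_i$ and $B_i$ count the marked edges of $x$ of either type in half $i$. Thus $w_i:=A_i+B_i\ge1$.

Given a marking and a number $R\ge1$, we choose non-negative weights such that on $D'$

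$$\alpha=1+RA_1+R^2A_2,\qquad\beta=B_1+B_2/R+1/R^2. \tag{3.1}$$

The constant terms are spread evenly over the edges. Edges outside the subgraph get $a_e=b_e=1$. On $D'$ we have

$$F:=\alpha\beta\ge B_1+A_1B_2+A_2\ge1,$$

and therefore $z^*\ge1$.

We say that $x$ has *pattern* $AB$ if all its marked edges are of type $A$ in the first half and of type $B$ in the second. The patterns $AA$ and $BB$ are defined likewise. On these patterns, $F$ equals

$$\begin{aligned}F^{AA}&=w_2+w_1/R+1/R^2,\\ F^{BB}&=w_1+w_2/R+1/R^2,\\ F^{AB}&=(w_1+1/R)(w_2+1/R).\end{aligned} \tag{3.2}$$

Our plan is to extrapolate $F^{AB}$ to the impossible values $w_1=w_2=0$, where it nearly vanishes. The other two patterns control the error, since $w_1$ can be large at little cost in the first and $w_2$ in the second.

Fix a finite family of markings and regard $F$ as a function of pairs (marking, $x\in D'$). A *rectangle* is the Cartesian product of a set of markings and a set of solutions. We identify it with its indicator function.

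**Lemma 3.1** *If $D$ has a linearization of size $r$ and gap $\rho$, then*

$$F-1/\rho=\sum_{\mathcal R}\lambda_{\mathcal R}\mathcal R,\qquad\lambda_{\mathcal R}\ge0,\qquad\sum_{\mathcal R}\lambda_{\mathcal R}\le(r+1)\max F, \tag{3.3}$$

*where $\mathcal R$ ranges over rectangles.*

*Proof* By Lemma 2.1, $F-1/\rho$ is a sum of at most $r+1$ non-negative terms $\lambda v(\xi)u(x)$, where $\xi$ denotes the marking. Scale so that $\max u=\max v=1$. Then $\lambda\le\max F$, and $v(\xi)u(x)$ is the average of the rectangles $\{v>\theta\}\times\{u>\theta'\}$ over $\theta,\theta'\in[0,1]$. □

We need one result from communication complexity. For a power of two $M$, let $I=\{0,1\}^{100\log_2M}$. A pair $\xi,y\in I^M$ *encodes* the vector in $\{0,1\}^M$ of inner products $\langle\xi_i,y_i\rangle$ modulo 2. For a rectangle $\mathcal R\subseteq I^M\times I^M$, let $\mathrm{acc}_{\mathcal R}(z)$ be the fraction of the pairs encoding $z$ that lie in $\mathcal R$. A *conjunction of width $d$* is the indicator of the event that $d$ given bits have given values. A *conical $d$-junta* is a non-negative combination of conjunctions of width at most $d$.

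**Theorem 3.2** (Göös, Lovett, Meka, Watson and Zuckerman [8]) *There is a constant $\gamma>0$ such that the following holds for all sufficiently large $M$, with $\eta=M^{-\gamma}$. For every $d\ge1$ and every rectangle $\mathcal R\subseteq I^M\times I^M$ there is a conical $d$-junta $H$ with*

$$|\mathrm{acc}_{\mathcal R}(z)-H(z)|\le\eta H(z)+\eta^d\qquad\text{for all }z\in\{0,1\}^M.$$

We may assume $\gamma\le1/5$. The notation $I$ and $\eta$ is kept below.

## 4 Minimum weight product paths

Let $q\ge2$ be a power of two, $k\ge1$ and $m=2q^{2k}$. Let $Z$ be the set of bit strings $(z_0,\dots,z_m)$ with $z_0=0$ and $z_m=1$, and let $\nu$ be the uniform distribution on $Z$. An *ascent* is an index $i$ with $z_{i-1}=0$ and $z_i=1$. The number $w$ of ascents is always at least $1$.

We first construct a signed measure under which, as far as short conjunctions can tell, there is no ascent. It is an approximate counterpart of the designs for the induction principle in [4], with small total variation. We write $\omega(f)=\sum_z\omega(z)f(z)$.

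**Lemma 4.1** *Let $\zeta=2(12/\sqrt q)^k$. There are a signed measure $\omega$ and a probability measure $\mu$ on $Z$, both supported on strings with $w\le2^k$, such that*

$$\omega(1)=1,\qquad\omega(w)=0,\qquad|\omega|(1)\le3^k,$$

*and every conjunction $C$ of width at most $k/2$ in $z_1,\dots,z_{m-1}$ satisfies*

*(a) $|\omega(C)-\mu(C)|\le\zeta\,\nu(C)$;*

*(b) $|\omega(C)|\le(\zeta/m)\,\nu(C)$ if $C$ forces an ascent at some fixed index.*

*Proof* We start with words over $\{0,1,*\}$. Let $u\circ v$ arise from $u$ by replacing each $*$ by $v$, and each $0$ or $1$ by a constant block of the length of $v$. Call $u$ *proper* if in the word $0u1$ no letter $0$ is directly followed by $1$. If $u$ and $v$ are proper, so is $u\circ v$.

For $S\subseteq\{1,\dots,q\}$ with one or two elements, let $u_S$ be the proper word of length $q$ with $*$ on $S$, with $0$ before $\min S$, and with $1$ elsewhere. Put

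$$\psi(S)=\frac2q\quad\text{if }|S|=1,\qquad\psi(S)=-\frac2{q(q-1)}\quad\text{if }|S|=2.$$

Then $\sum_S\psi(S)=1$, $\sum_S|\psi(S)|=3$, and

$$\sum_{S\ni i}\psi(S)=0\qquad(i=1,\dots,q). \tag{4.1}$$

Let $\omega_0$ be the unit mass on the word $*$, and let $\omega_j$ be the image of $\psi\otimes\omega_{j-1}$ under $(S,v)\mapsto u_S\circ v$. We claim that if an event $C$ forces a $*$ at a given position and depends on at most $d$ further positions, then

$$|\omega_j(C)|\le q^d(8/q^2)^j. \tag{4.2}$$

This is clear for $j=0$. For $j\ge1$, divide the word into $q$ blocks of equal length, and suppose the forced $*$ lies in block $i$. Only sets $S\ni i$ contribute. For each of them, $C$ becomes an event of the same kind for $v$, in which the positions in blocks outside $S$ have dropped out. Let $J$ be the set of blocks other than $i$ that contain one of the further positions.

If $J=\emptyset$, the event for $v$ is the same for all $S\ni i$, and $\omega_j(C)=0$ by (4.1). Otherwise, the sets $S\ni i$ disjoint from $J$ have total absolute weight at most $4/q$ and leave at most $d-1$ further positions. Each of the other $|J|$ sets has absolute weight at most $4/q^2$ and leaves at most $d-|J|+1$ further positions. By induction,

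$$|\omega_j(C)|\le q^d(8/q^2)^{j-1}\Big(\frac4{q^2}+\frac4{q^2}\,|J|\,q^{1-|J|}\Big)\le q^d(8/q^2)^j,$$

which proves (4.2).

To obtain $\omega$, choose one of the $q^k$ words $0\cdots0*1\cdots1$ of length $q^k$ uniformly, and substitute into it a word weighted by $\omega_k$. Then replace the letters $0,1,*$ by $00,11,01$ and prefix $z_0=0$. By properness, the result lies in $Z$ and its ascents are exactly the former stars. There are at most $2^k$ of these. By (4.1), the event that a given position holds a star has measure zero, so $\omega(w)=0$. Define $\mu$ in the same way, with $\omega_k$ replaced by the unit mass on one word of its support.

The value of $C$ depends on the substituted word only if $C$ fixes a bit in the block where this word is placed. Hence

$$|\omega(C)-\mu(C)|\le(k/2)\,q^{-k}(3^k+1)\le(6/q)^k.$$

If $C$ forces an ascent at a fixed index, at most one choice of that block contributes, and (4.2) gives

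$$|\omega(C)|\le q^{-k}q^{k/2}(8/q^2)^k=(2/m)(8/\sqrt q)^k.$$

Both (a) and (b) follow, since $\nu(C)\ge2^{-k/2}$ and $8\sqrt2<12$. □

We now define the digraph. Let $M=4m$ and take $2m$ layers, each a copy of $I\times I$. Insert all arcs from $s$ to the first layer, from each layer to the next, and from the last layer to $t$. The $s$–$t$ paths then correspond to the vectors $y\in I^M$. The first half consists of the arcs entering the first $m$ layers, and the second half of the arcs entering the other $m$ layers.

A vector $\xi\in I^M$ gives each vertex in a layer a *value bit* and a *type bit*, namely the inner products of its two coordinates with the two entries of $\xi$ belonging to that layer. We mark an arc of a half if its tail has value $0$ and its head has value $1$. Here, in each half, the tails of the first arcs are read as $0$ and the heads of the last arcs as $1$. The type of a marked arc is given by the type bit of its head.

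Along a path, the values form two strings $z^1,z^2\in Z$ whose ascents are the marked arcs. So $\xi$ defines a marking, and $F$ depends only on the $M$ bits encoded by $(\xi,y)$. We take $R=m$.

**Theorem 4.2** *There is a constant $c>0$ such that, for all sufficiently large $n$, some acyclic digraph with $n$ vertices has the following property. Every linearization of its $s$–$t$ paths has size at least $n^{c\log n}$ or gap greater than $n^c$.*

*Proof* Fix $q$ with $\sqrt q\ge144$ and $q^{2\gamma}\ge72$, and let $k$ be large. The digraph above has $2^{\Theta(k)}$ vertices, and other values of $n$ are reached by adding isolated vertices. So it suffices to show that $r=2^{\Omega(k^2)}$ or $\rho=\Omega(2^k)$.

Let $d=\lfloor k/6\rfloor$. Since $\max F=m^{O(1)}$, the first alternative holds unless $(r+1)\eta^d\max F\le\eta$, which we now assume. Average (3.3) over the pairs encoding a given bit vector and apply Theorem 3.2 to each rectangle. This yields a conical $d$-junta $H$ with $|F-1/\rho-H|\le\eta H+\eta$. As $F\ge1$ and $\eta\le1/3$, we get

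$$H\le2F,\qquad|F-1/\rho-H|\le3\eta F. \tag{4.3}$$

For a function $f$ of the $M$ bits and a pattern $p$, let $f^p(z^1,z^2)$ be the average of $f$ over all bit vectors with value strings $z^1,z^2$ and pattern $p$. We extend this notation bilinearly to pairs of signed measures on $Z$.

Whenever a conjunction of $H$ fixes a type bit, we split it into conjunctions that also decide whether the corresponding index is an ascent. The widths remain at most $3d\le k/2$. Each resulting conjunction $C$ satisfies

$$C^p(z^1,z^2)=\kappa_C^p\,C_1(z^1)\,C_2(z^2),$$

where $C_1,C_2$ are conjunctions on $Z$ and $\kappa^p_C\ge0$. Type bits at non-ascents are uniform in every pattern. So $\kappa_C^p$ is independent of $p$ unless $C_1$ or $C_2$ forces an ascent at a fixed index.

Write $H=H_0+H_1+H_2$. Here $H_1$ collects the terms in which $C_1$ forces such an ascent, $H_2$ collects the remaining terms in which $C_2$ does, and $H_0$ is the rest. By Lemma 4.1(b), (4.3) and (3.2),

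$$|H_1^{AB}(\omega,\omega)|\le\frac\zeta m\,H^{AB}(\nu,|\omega|)\le\frac{2\zeta}m\,(m+1)(2^k+1)3^k=O(6^k\zeta).$$

The same bound holds for $H_2$. Since $H_0^p$ does not depend on $p$, Lemma 4.1(a) gives

$$\begin{aligned}H_0^{AB}(\omega,\omega)&=H_0^{AB}(\mu,\mu)+H_0^{AA}(\omega-\mu,\omega)+H_0^{BB}(\mu,\omega-\mu)\\&\ge-2\zeta F^{AA}(\nu,|\omega|)-2\zeta F^{BB}(\mu,\nu)\ \ge\ -O(6^k\zeta),\end{aligned}$$

where the last step uses $w_i/R\le1$. Altogether, $H^{AB}(\omega,\omega)\ge-O(6^k\zeta)$.

On the other hand, $\omega(w)=0$ implies $F^{AB}(\omega,\omega)=m^{-2}$. By (4.3),

$$H^{AB}(\omega,\omega)\le m^{-2}-1/\rho+3\eta F^{AB}(|\omega|,|\omega|)\le m^{-2}-1/\rho+O(36^k\eta).$$

Thus $1/\rho=O(m^{-2}+6^k\zeta+36^k\eta)$, which is $O(2^{-k})$ by the choice of $q$. □

## 5 Minimum weight product matchings

Let $M$ be a large power of two, and put

$$N=\lfloor M^\gamma\rfloor,\qquad d=N^3,\qquad\ell=M|I|+1,\qquad R=N.$$

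Then $\eta\le1/N$ and $Nd\le M/2$. The two halves are vertex-disjoint complete bipartite graphs with $4\ell-2$ vertices on each side.

To mark a half, choose a set $L$ of $2\ell$ left vertices and a set $L'$ of $2\ell-1$ right vertices. Then color $\ell$ vertices of $L$ with $A$ and the other $\ell$ with $B$. The marked edges are those from $L$ to the complement of $L'$, and their type is the color of their left end. Every perfect matching contains a marked edge.

Consider one half first. Let $\mu_k^A$ be the uniform distribution on the pairs (marking, perfect matching) in which the matching has exactly $k$ marked edges, all of type $A$. Define $\mu^B_k$ likewise. In such a pair, the number of matching edges of each kind (left end colored $A$, colored $B$ or outside $L$, right end inside or outside $L'$) is determined. So these pairs form a single orbit under the permutations of the two sides.

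The next lemma uses the encoding of Raz and Wigderson [17]. Its second estimate plays the role of the quadratic growth in the argument of Rothvoß [18].

**Lemma 5.1** *Let $\mathcal R$ be a rectangle for one half, and let $f(k)=\mu_k^A(\mathcal R)$. Then*

$$|f(2)-f(1)|\le12f(N+1)/N+3\eta^d. \tag{5.1}$$

*If some fixed edge $e$ is a marked matching edge in every pair of $\mathcal R$, then*

$$|f(2)-2f(1)|\le24f(N+1)/N^2+6\eta^d. \tag{5.2}$$

*The same holds for type $B$.*

*Proof* We turn $\xi\in I^M$ into a marking and $y\in I^M$ into a matching. For each $i\le M$ and $u\in I$, reserve a group of three left and three right vertices, numbered $1,2,3$ on each side. In this group, the marking puts one left vertex, colored $A$, into $L$, and the right vertex with the same number into $L'$. This number is $1$ if $\langle\xi_i,u\rangle=1$, and $3$ otherwise. The matching joins equal numbers, except that $1$ and $2$ are exchanged in the groups $(i,y_i)$.

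The remaining vertices are matched by $\ell+1$ fixed edges. Of these, $\ell$ join a vertex colored $B$ to a vertex in $L'$. The last one, $e_0$, joins a vertex colored $A$ to a vertex outside $L'$. If $(\xi,y)$ encodes a vector $z$ with $j$ ones, the matching has exactly $j+1$ marked edges, all of type $A$.

Now permute both sides by a uniformly random $\pi$. The resulting pair has distribution $\mu^A_{j+1}$. For fixed $\pi$, the pairs $(\xi,y)$ that are sent into $\mathcal R$ form a rectangle $\mathcal R_\pi$, and

$$f(j+1)=\mathbb E_\pi\,\mathrm{acc}_{\mathcal R_\pi}(z).$$

Under the hypothesis of (5.2), each of the $j+1$ marked matching edges is by symmetry equally likely to be the one sent to $e$. Hence

$$f(j+1)/(j+1)=\mathbb E_\pi\big[\mathbf 1_{\pi(e_0)=e}\,\mathrm{acc}_{\mathcal R_\pi}(z)\big].$$

Let $h(j)$ denote the left-hand side of either identity. By Theorem 3.2 and averaging, there is a conical $d$-junta whose mean $H_j$ over the vectors with $j$ ones satisfies

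$$|h(j)-H_j|\le\eta H_j+\eta^d.$$

Let $C_j$ be the corresponding mean of a single conjunction of width at most $d$. There are three cases.

- If it requires no bit to be $1$, then $C_0=1$, $|C_1-C_0|\le d/M\le1/(2N)$ and $C_N\ge1-Nd/M\ge1/2$.
- If it requires exactly one bit to be $1$, then $C_0=0$, $C_1=1/M$ and $C_N\ge(N/M)(1-Nd/M)\ge N/(2M)$.
- Otherwise $C_0=C_1=0$.

It follows that $|H_1-H_0|\le2H_N/N$ and $H_0,H_1\le2H_N$. Since $\eta\le1/N$ and $H_N\le2(h(N)+\eta^d)$, we obtain for large $N$

$$|h(1)-h(0)|\le6H_N/N+2\eta^d\le12h(N)/N+3\eta^d.$$

This gives both (5.1) and (5.2). □

To compare different patterns, we cut a rectangle into pieces that fix a few colors and are nearly indifferent to the others. The next lemma is a version of the density-restoring partition of [8, 9].

**Lemma 5.2** *Every set of colorings $\mathcal X\subseteq\{A,B\}^J$ can be partitioned into a remainder with at most $2^{|J|-N}$ elements and parts $\mathcal X_{T,\sigma}$, indexed by distinct pairs with $T\subseteq J$, $|T|\le N^2$ and $\sigma\in\{A,B\}^T$, such that the following holds. All members of $\mathcal X_{T,\sigma}$ agree with $\sigma$ on $T$. For $W\subseteq J\setminus T$ with $|W|\le4$, every coloring of $W$ has relative frequency $2^{-|W|}(1+O(1/N))$ in $\mathcal X_{T,\sigma}$.*

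*Proof* Let $\theta=(1+1/N)/2$. As long as more than $2^{|J|-N}$ colorings remain, choose an inclusionwise maximal $T$, possibly empty, for which some $\sigma$ has relative frequency at least $\theta^{|T|}$ among them. Remove the colorings that agree with $\sigma$ as a new part. Clearly, no pair $(T,\sigma)$ occurs twice.

From $\theta^{|T|}2^{|J|-N}\le2^{|J|-|T|}$ we get $(1+1/N)^{|T|}\le2^N$, so $|T|\le N^2$. By maximality, each coloring of $W$ has relative frequency at most $\theta^{|W|}$ in the part. As these frequencies sum to $1$, the claim follows. □

We return to both halves. For a function $f$ of pairs (marking, matching) and a pattern $p=p_1p_2$, let $f^p(k_1,k_2)$ be its mean under $\mu^{p_1}_{k_1}\otimes\mu_{k_2}^{p_2}$. Extrapolation to $w_1=w_2=0$ is the functional

$$\Phi(f)=4f^{AB}(1,1)-2f^{AB}(1,2)-2f^{AB}(2,1)+f^{AB}(2,2).$$

We measure errors by

$$\begin{aligned}\Lambda(f)={}&\frac1{N^2}\sum_{k=1}^2\big(f^{AB}(N+1,k)+f^{AB}(k,N+1)\big)\\&+\frac1N\sum_{k=1}^2\big(f^{AA}(N+1,k)+f^{BB}(k,N+1)+f^{AB}(1,k)+f^{AB}(2,k)\big).\end{aligned}$$

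By (3.2) and $R=N$,

$$\Phi(1)=1,\qquad\Phi(F)=N^{-2},\qquad\Lambda(F)=O(1/N). \tag{5.3}$$

**Lemma 5.3** *Every rectangle $\mathcal R$ satisfies $\Phi(\mathcal R)\ge-O(\Lambda(\mathcal R)+\ell^22^{-N})$.*

*Proof* For each choice of the sets $L,L'$ in both halves, apply Lemma 5.2 to the colorings that occur with this choice in $\mathcal R$, where $J$ is the union of the two sets $L$. As $\binom{2\ell}\ell\ge2^{2\ell}/(2\ell+1)$, the remainders make up a fraction $O(\ell^22^{-N})$ of all markings. Under each of our distributions the marking is uniform. So discarding the remainders changes $\Phi(\mathcal R)$ by $O(\ell^22^{-N})$.

Classify the other pairs of $\mathcal R$ by the index $(T,\sigma)$ of their part, by the matching partners of the vertices in $T$, and by which of these partners lie in the sets $L'$. Each class $\mathcal S$ is a rectangle. There are $\ell^{O(N^2)}=M^{O(N^2)}$ classes, whereas $\eta^d=M^{-\gamma N^3}$. It therefore suffices to show

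$$\Phi(\mathcal S)\ge-O(\Delta),\qquad\text{where }\Delta=\Lambda(\mathcal S)+\eta^d. \tag{5.4}$$

Lemma 5.1 can be applied to either half of $\mathcal S$, by fixing the pair in the other half and then averaging over it.

*Some vertex of $T$ is matched by a marked edge.* This edge is the same throughout $\mathcal S$. If it lies in the first half, (5.2) gives $|2\mathcal S^{AB}(1,k)-\mathcal S^{AB}(2,k)|=O(\Delta)$ for $k=1,2$. Hence $|\Phi(\mathcal S)|=O(\Delta)$. The second half is treated in the same way.

*No vertex of $T$ is matched by a marked edge.* We claim that for $k_1,k_2\le2$ and every pattern $p$,

$$\mathcal S^p(k_1,k_2)=(1+O(1/N))\,\mathcal S^{AB}(k_1,k_2). \tag{5.5}$$

To see this, generate a random pair in two stages. First choose the sets $L,L'$ and the matchings, with $k_1$ and $k_2$ marked matching edges. This stage does not depend on $p$. Then choose the colorings, subject to the colors that $p$ prescribes on the set $W$ of left ends of the marked matching edges. If the first stage is compatible with $\mathcal S$, then $W\cap T=\emptyset$ and $|W|\le4$. By Lemma 5.2, the conditional probability of $\mathcal S$ is

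$$\frac{|\mathcal X_{T,\sigma}|\;2^{-|W|}\,(1+O(1/N))}{\binom{2\ell}{\ell}^2\,2^{-|W|}\,(1+O(1/\ell))},$$

which proves (5.5).

By (5.1), we have $|\mathcal S^{AA}(2,k)-\mathcal S^{AA}(1,k)|=O(\Delta)$ and $|\mathcal S^{BB}(k,2)-\mathcal S^{BB}(k,1)|=O(\Delta)$ for $k=1,2$. By (5.5), both estimates carry over to the pattern $AB$. So the four values in $\Phi(\mathcal S)$ all lie within $O(\Delta)$ of $\mathcal S^{AB}(1,1)\ge0$. Their coefficients sum to $1$, and (5.4) follows. □

**Theorem 5.4** *There is a constant $c>0$ such that, for all sufficiently large $n$, every linearization of the perfect matchings of $K_{n,n}$ has size at least $2^{n^c}$ or gap greater than $n^c$.*

*Proof* Choose the largest $M$ with $2(4\ell-2)\le n$, so that $N=n^{\Omega(1)}$. As the subgraph of Sect. 3, take the two halves together with a fixed perfect matching of the other vertices. Apply $\Phi$ to (3.3). By Lemma 5.3 and (5.3),

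$$N^{-2}-1/\rho\ge-O\big(1/N+(r+1)\,\ell^22^{-N}\max F\big).$$

Since $\ell^2\max F=n^{O(1)}$, we have $\rho=\Omega(N)$ or $r\ge2^N/n^{O(1)}$. □

We end with a few comments. After scaling, the weights in both lower bounds are integers bounded by a polynomial in $n$. The FPTAS of [13] therefore solves these instances exactly in polynomial time, although no linearization of polynomial size approximates them all within $n^c$.

Kern and Woeginger observe that product versions of minimum weight problems seem harder than ratio versions. For linear formulations this can now be proved. A lower bound $z$ for a ratio $p^{\mathrm T}x/q^{\mathrm T}x$ with positive denominator is the linear inequality $p^{\mathrm T}x\ge z\,q^{\mathrm T}x$, and every exact formulation of the original problem certifies it. By Theorem 5.4, certifying lower bounds for products can raise the size from polynomial to $2^{n^c}$.

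The direction of the arcs is essential in Theorem 4.2. For undirected $s$–$t$ paths, take $\pi$ as in Lemma 2.2, and let $p_e=\pi(v)-\pi(u)$ if the path traverses $e$ from $u$ to $v$, and $p_e=0$ if it avoids $e$. Since $|\pi(v)-\pi(u)|\le w_e$, this is a splitting with $O(|E|)$ functions, and Lemma 2.3 gives gap $O(\log n)$ at polynomial size. We do not know whether polynomial size allows a constant gap for undirected paths or for spanning trees, nor whether Theorems 4.2 and 5.4 extend to semidefinite relaxations.

## References

1. Bazzi, A., Fiorini, S., Huang, S., Svensson, O.: Small extended formulation for knapsack cover inequalities from monotone circuits. arXiv:1609.03737 (2016)
2. Braun, G., Fiorini, S., Pokutta, S., Steurer, D.: Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. **40**, 756–772 (2015)
3. Braun, G., Pokutta, S.: The matching polytope does not admit fully-polynomial size relaxation schemes. In: Proc. SODA, pp. 837–846 (2015)
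4. Buss, S., Pitassi, T.: Good degree bounds on Nullstellensatz refutations of the induction principle. J. Comput. Syst. Sci. **57**, 162–171 (1998)
5. Eisenbrand, F., Fiorini, S., Rohwedder, L., Wei, J.: Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222 (2026)
6. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM **62**(2), Art. 17 (2015)
7. Göös, M., Jain, R., Watson, T.: Extension complexity of independent set polytopes. SIAM J. Comput. **47**, 241–269 (2018)
8. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM J. Comput. **45**, 1835–1869 (2016)
9. Göös, M., Pitassi, T., Watson, T.: Query-to-communication lifting for BPP. In: Proc. FOCS, pp. 132–143 (2017)
10. Goyal, V., Genc-Kaya, L., Ravi, R.: An FPTAS for minimizing the product of two non-negative linear cost functions. Math. Program. **126**, 401–405 (2011)
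11. Hrubeš, P.: On the nonnegative rank of distance matrices. Inf. Process. Lett. **112**, 457–461 (2012)
12. Karchmer, M., Wigderson, A.: Monotone circuits for connectivity require super-logarithmic depth. SIAM J. Discrete Math. **3**, 255–265 (1990)
13. Kern, W., Woeginger, G.: Quadratic programming and combinatorial minimum weight product problems. Math. Program. **110**, 641–649 (2007)
14. Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. arXiv:1610.02704 (2016)
15. Martin, R.K.: Using separation algorithms to generate mixed integer model reformulations. Oper. Res. Lett. **10**, 119–128 (1991)
16. Mittal, S., Schulz, A.S.: An FPTAS for optimizing a class of low-rank functions over a polytope. Math. Program. **141**, 103–120 (2013)
17. Raz, R., Wigderson, A.: Monotone circuits for matching require linear depth. J. ACM **39**, 736–744 (1992)
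18. Rothvoß, T.: The matching polytope has exponential extension complexity. J. ACM **64**(6), Art. 41 (2017)
19. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
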